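\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pur}{\operatorname{Pur}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\title{The Price of Determinism in Adversarial Purification\\ Is the Expected Reconstruction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what it costs to make diffusion purification deterministic without losing its robustness. The cost is set by the mean expected reconstruction error $\bar R$ of the data at the noise level $\sigma$, and it does not depend on the ambient dimension $d$. For every data distribution, we construct a purifier with $O(1+\bar Rr^2/\sigma^2)$ published seeds. For an arbitrary classifier, its majority vote retains, up to any prescribed loss, the robust accuracy that secret randomness achieves at $\ell_2$ radius $r=O(\sigma)$. We prove a matching worst-case lower bound for $r\le\sigma$. It applies to all adaptive defenses, even those with exact knowledge of the data distribution. Since the optimal purifier searches a very large bank of samples, we also give an efficient one. Given the exact score and an exponential-moment bound $k$ on the reconstruction error, it has the same guarantee and uses only $\operatorname{poly}(k,\log d)$ score evaluations, reverse diffusions and classifier calls.
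\end{abstract}

\section{Introduction}

Adversarial purification protects a classifier by passing each input through a generative model. Diffusion purification~\cite{nie} adds Gaussian noise and runs the reverse diffusion. A majority vote over independent runs inherits the certificate of randomized smoothing~\cite{cohen,xiao}, provided that the adversary cannot see the noise.

The evidence on what happens when the noise is known is mixed. Lucas et al.~\cite{lucas} found that several defenses remain robust with fixed seeds. Liu et al.~\cite{liu} found that diffusion purification then loses most of its robustness. Hoang et al.~\cite{hoang} concluded that a reliable purifier should be deterministic. Their method, PurSAMERE, minimizes an expected reconstruction error with published seeds, and they support its robustness by experiments. These works leave a basic question unanswered: can a deterministic purifier provably keep the robustness of a stochastic one, and at what cost?

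The generic way to remove randomness is a union bound over all perturbations~\cite{ahmadi}. For quantized images this takes a number of seeds at least proportional to the dimension $d$. It makes no use of the generative model, although the purpose of that model is to discard most directions of the input.

In this paper, we show that the quantity minimized by Hoang et al.\ answers the question. Let $\bar R$ be their expected reconstruction error, averaged over the data, and let $r$ be the attack budget. There are three main results.

\begin{itemize}
\item First, $O(1+\bar Rr^2/\sigma^2)$ published seeds \emph{suffice} to keep the robust accuracy of stochastic purification (Theorem~\ref{thm:upper}). Nothing is assumed about the distribution or the classifier.
\item Second, this number of classifier calls is \emph{necessary} for every defense, in the worst case over distributions with a given bound on $\bar R$ (Theorem~\ref{thm:lower}). With $Q$ calls, the attainable radius up to $\sigma$ is therefore of order $\sigma\sqrt{Q/\bar R}$.
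\item Third, the linear cost in $d$ can be avoided \emph{efficiently}. With the exact score and a tail bound on the reconstruction error, a deterministic iteration achieves the same guarantee with a number of evaluations that is polylogarithmic in $d$ (Theorem~\ref{thm:fast}).
\end{itemize}

\section{Related works}

\paragraph{Reconstruction error and dimension} The small-noise limit of $\bar R$ is the MMSE dimension of Wu and Verd\'u~\cite{wu}. Yeats et al.~\cite{yeats} used the pointwise error to estimate the local dimension of a data manifold, and Hoang et al.~\cite{hoang} related its minimizers to modes. We use it at a single noise level, with no assumption about manifolds or modes.

\paragraph{Deterministic defenses} Ahmadi et al.~\cite{ahmadi} derandomized general randomized classifiers by a vote over seeds drawn in advance. Levine and Feizi~\cite{levine} derandomized smoothing for $\ell_1$ attacks. The closest result with a data-dependent dimension is due to G{\l}uch and Urbanke~\cite{gluch}. For a support of doubling dimension $k$, they use random partitions into cells of diameter $\varrho$ to obtain robustness at radius of order $\varrho/k$. At our scale $\varrho\asymp\sigma\sqrt k$, this is the radius that Theorem~\ref{thm:upper} gives with a constant number of seeds. Theorem~\ref{thm:upper} reaches a radius $\sqrt k$ times larger with $O(k)$ seeds, and it replaces the doubling condition by one second moment.

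\paragraph{Proof techniques} Our first purifier uses the Poisson form of the Gumbel-max trick~\cite{maddison,li}, which has been combined with diffusion models for compression~\cite{theis}. Its analysis adapts the PAC-Bayes proof of margin bounds~\cite{langford}. The lower bound combines the dead leaves model~\cite{leaves} with the planting argument of Mossel et al.~\cite{mossel}, applied in rounds as in~\cite{fknp}. The efficient algorithm draws on the Gaussian width of gradient sets~\cite{eldan}, on covering arguments for attractors~\cite{temam}, and on random rounding for replicability~\cite{ilps}.

\section{Method}

\subsection{Stochastic purification and the expected reconstruction error}

Let $X$ have an arbitrary law $\pi$ on $\R^d$, let $f$ give the true labels, and let $h$ be a classifier. Both $f$ and $h$ are only assumed to be Borel. Norms are Euclidean, $B(x,r)$ is a closed ball, and $\varXi\sim\mathcal N(0,\mathbf I_d)$. For a noise level $\sigma>0$, define the posterior and the denoiser by
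\[
\pi_y(dw)\propto e^{-\|y-w\|^2/(2\sigma^2)}\,\pi(dw),\qquad D(y)=\int w\,\pi_y(dw).
\]
By Tweedie's formula, $D(y)=y+\sigma^2s(y;\sigma)$, where $s$ is the score. The expected reconstruction error of~\cite{hoang} and its mean are
\begin{equation}
R(x;\sigma)=\sigma^{-2}\,\E\|x-D(x+\sigma\varXi)\|^2,\qquad \bar R=\E R(X;\sigma).
\end{equation}
Thus $\bar R$ is the smallest possible denoising loss, and the loss of any score model bounds it from above. It is at most $d$, and at most $k$ for data in a $k$-dimensional subspace. It can also be small for data with full support.

Diffusion purification with the exact score maps an input $z$ to a sample from
\begin{equation}
K(z,\cdot)=\E\,\pi_{z+\sigma\varXi}.
\end{equation}
If $X'\sim K(X,\cdot)$, then $X$ and $X'$ are independent and identically distributed given the noisy input. Hence
\begin{equation}\label{eq:two}
\E\|X'-X\|^2=2\sigma^2\bar R.
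\end{equation}
The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, gives
\begin{equation}\label{eq:shift}
K(z,E)^2\le e^{\|z-x\|^2/\sigma^2}K(x,E)\qquad\text{for every Borel set }E.
\end{equation}

We compare two robust accuracies. With secret randomness and a voting margin $\gamma>0$, the accuracy is
\[
\Acc_{\rm sec}(r,\gamma)=\PP\Big(K\big(z,\{h=f(X)\}\big)\ge\tfrac12+\gamma\ \text{ for all }z\in B(X,r)\Big).
\]
This is the true robust accuracy at that margin, which may exceed the certified one. A deterministic classifier $g$ has white-box accuracy
\[
\Acc(g,r)=\PP\big(g(z)=f(X)\ \text{ for all }z\in B(X,r)\big).
\]
Seeds are drawn once, after $h$ is fixed, and are then published. The adversary knows them and has unlimited computing power.

\subsection{Purification via penalized minimization of the reconstruction error}

Freezing the noise of the reverse diffusion does not give a bound in terms of $\bar R$. Take $\pi=\mathcal N(0,\sigma^2\mathbf I_d/d)$, so that $\bar R<1$, and take constant labels. The $i$th frozen run returns $z/(d+1)+v_i$, where $v_1,\dots,v_Q$ are independent Gaussian vectors. Let $h$ be wrong on each cell of a fine grid independently with probability $\varepsilon$. The $2^d$ inputs in $x+\{\pm r/\sqrt d\}^d$ have distinct outputs. As the mesh tends to zero, the probability that one of them gets $Q$ wrong votes tends to $1-(1-\varepsilon^Q)^{2^d}$. This scheme therefore needs $Q$ of order $d/\log(1/\varepsilon)$.

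We keep the output law of the purifier, up to a truncation, and change how the output depends on the seed. A seed $\omega$ has three independent parts: a vector $\xi\sim\mathcal N(0,\mathbf I_d)$, a bank $W_1,W_2,\dots$ of independent samples from $\pi$, and the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process. For a purification radius $\varrho$, set
\begin{equation}\label{eq:pur}
\Pur(z;\omega)=W_{n^\star},\qquad
n^\star=\operatorname*{arg\,min}_{n:\ \|W_n-z\|\le\varrho}\ \frac{\|z+\sigma\xi-W_n\|^2}{2\sigma^2}+\log T_n .
\end{equation}
Ties go to the smallest index, and $\Pur(z;\omega)=z$ if no index is admissible. The purifier uses neither the labels nor the classifier. Given independent seeds $\omega_1,\dots,\omega_Q$, let $g_Q(z)$ be the most frequent label among the $h(\Pur(z;\omega_i))$.

\subsection{Relation between the number of seeds and the expected reconstruction error}

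\begin{theorem}[Dimension-Free Derandomization]\label{thm:upper}
For $\varepsilon,\gamma\in(0,\frac12)$ and $t>0$ there is a constant $C=C(\varepsilon,\gamma,t)$ with the following property. Let $d$, $\pi$ and $\sigma$ be arbitrary, let $0<r\le t\sigma$, and set $\varrho=r+8\sigma\gamma^{-1}(e^{t^2}\bar R/\varepsilon)^{1/2}$. If
\[
Q\ \ge\ C\Big(1+\bar R\,\frac{r^2}{\sigma^2}\Big),
\]
then for all $f$ and $h$,
\[
\E_{\rm seeds}\Acc(g_Q,r)\ \ge\ \Acc_{\rm sec}(r,\gamma)-\varepsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}, which also gives a pointwise version for all radii. Two candidates in~\eqref{eq:pur} are at distance $O(\sigma\sqrt{\bar R})$, so the difference of their objectives is an affine function of $z$ with slope $O(\sqrt{\bar R}/\sigma)$. The count $\bar Rr^2/\sigma^2$ is the margin complexity of such functions on a ball of radius $r$.

The bank may be generated by a learned model. If $\pi$ denotes the law of that model, and $K$ and $\bar R$ are computed from $\pi$, the same proof applies with an additional loss equal to the total variation distance between $\pi$ and the data.

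For the converse, a \emph{$Q$-query defense} is any Borel algorithm that receives $z$ and a seed, evaluates $h$ at no more than $Q$ adaptively chosen points, and returns a label $g(z)$. It may depend on $\pi$, $\sigma$ and $r$ in any way.

\begin{theorem}[Optimality]\label{thm:lower}
For $\varepsilon\in(0,\frac12)$ there is $c=c(\varepsilon)>0$ with the following property. Let $d\ge k\ge1$ be integers, let $0<r\le\sigma$, and suppose that
\[
1\le Q\le c\,k\,\frac{r^2}{\sigma^2}.
\]
There is a distribution $\pi$ on $\R^d$ with $\bar R\le k$ such that, for every $Q$-query defense, some $f,h:\R^d\to\{0,1\}$ satisfy
\[
\PP\big(h(X)\ne f(X)\big)\le\varepsilon,\qquad \Acc_{\rm sec}(\sigma,\tfrac14)\ge1-\varepsilon,\qquad \E_{\rm seed}\Acc(g,r)\le\tfrac12+\varepsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The case $Q=1$ covers every purifier that is followed by one classifier call, including PurSAMERE with the exact score. For such a pipeline, the accuracy of the classifier alone cannot guarantee a white-box radius beyond order $\sigma/\sqrt{\bar R}$. A larger guarantee requires more purified samples, or further assumptions on the data or the classifier.

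\section{Algorithm}

The search in~\eqref{eq:pur} may inspect exponentially many samples. We now replace it by an iteration of the denoiser. Fix Gaussian vectors $\xi_1,\dots,\xi_m$ and define
\[
\bar D(z)=\frac1m\sum_{i=1}^mD(z+\sigma\xi_i).
\]
For a small $\lambda>0$, one step of the iteration is
\begin{equation}\label{eq:psi}
\Psi(z)=\operatorname*{arg\,min}_{u\in\R^d}\ \frac{\lambda}{2\sigma^2}\|u-\bar D(z)\|^2+\frac1m\sum_{i=1}^m\KL\big(\pi_{z+\sigma\xi_i}\,\|\,\pi_{u+\sigma\xi_i}\big).
\end{equation}
The first term moves the input toward its mean reconstruction, and the second keeps the posteriors nearly unchanged. The problem is strongly convex for every $\pi$. Its solution is determined by
\begin{equation}\label{eq:opt}
\bar D(u)+\lambda u=(1+\lambda)\bar D(z),
\end{equation}
so it can be computed from the denoiser alone.

\begin{algorithm}[H]
\caption{Deterministic purification with few evaluations}\label{alg}
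\begin{algorithmic}[1]
\Require Input $z$; parameters $m,J,N,Q,\lambda,\alpha,a$; a sampler $\operatorname{Post}(y;\mathrm{sd})$ that has law $\pi_y$ when the seed $\mathrm{sd}$ is random. Published independent randomness: $\xi_1,\dots,\xi_m$, a uniformly shifted grid of mesh $a$, uniform indices $i_1,\dots,i_Q\in\{1,\dots,m\}$, and seeds $\mathrm{sd}_1,\dots,\mathrm{sd}_Q$.
\State $z_0\gets z$
\For{$j=0$ to $J-1$}
\State $u\gets z_j$
\State Repeat $N$ times: $u\gets u-\alpha\big(\bar D(u)+\lambda u-(1+\lambda)\bar D(z_j)\big)$
\State $z_{j+1}\gets u$
\EndFor
\State $z^\star\gets$ the grid point nearest to $z_J$
\State \Return the purified samples $\operatorname{Post}(z^\star+\sigma\xi_{i_l};\mathrm{sd}_l)$, $l=1,\dots,Q$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Efficient Derandomization (Informal)]\label{thm:fast}
Suppose that the reconstruction error at $x$ is at most $k$ in an exponential-moment sense, and let $r=O(\sigma)$. Then Algorithm~\ref{alg} can be run with $O(k^3\log^3(2dk))$ evaluations of the exact score and $Q=O(k^2\log^2(2dk))$ purified samples, with the following guarantee. For any classifier, with high probability over the seeds, the fraction of correct votes is at least that of the stochastic purifier, up to any prescribed loss, simultaneously for all $z\in B(x,r)$.
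\end{theorem}

Appendix~\ref{app:fast} contains the formal statement and the proof. The main step shows that $\Psi$ maps each set near $x$ into a union of sets of half its diameter, and that the number of these sets does not depend on $d$. After logarithmically many steps and one rounding, the adversary has few enough choices for a union bound.

\section{Conclusion}

The robustness of diffusion purification survives the publication of its seeds, provided that the seeds are used suitably. In the worst case, the number of purified samples needed at radius $r\le\sigma$ is $\Theta(1+\bar Rr^2/\sigma^2)$. The expected reconstruction error thus measures how many degrees of freedom remain to a white-box adversary.

The results have three limitations. The efficient algorithm needs the exact score and a tail assumption, and its sample count is quadratic in $k$. The lower bound treats the classifier as a black box, and it shows that attacks exist without finding them efficiently. Finally, the constants are not optimized, and we report no experiments.

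\appendix
\section{Theoretical analysis}

All proofs are scaled so that $\sigma=1$. We use Hoeffding's inequality, Pinsker's inequality $\TV^2\le\KL/2$, and two Gaussian facts~\cite{blm}. By isoperimetry, for $a,a'\ge0$,
\begin{equation}\label{eq:iso}
\PP(\varXi\in S)\ge e^{-a^2/2}\quad\Longrightarrow\quad\PP\big(\operatorname{dist}(\varXi,S)>a+a'\big)\le e^{-a'^2/2}.
\end{equation}
By Sudakov's minoration, if $S$ contains $n$ points at mutual distance at least $\theta$, then $\theta\sqrt{\log n}\le C\,\E\sup_{v\in S}\langle v,\varXi\rangle$ with an absolute constant $C$. Events that quantify over all inputs are universally measurable, and probabilities refer to completed measures.

\subsection{Theorem: Dimension-Free Derandomization}\label{app:upper}

Theorem~\ref{thm:upper} follows from a statement about a single clean input.

\begin{proposition}[Uniform Accuracy on a Ball]\label{prop}
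There is an absolute constant $C$ with the following property. Let $x\in\R^d$, let $A\subset\R^d$ be Borel, let $0<r\le\varrho$, and let $\eta,\delta\in(0,\frac12)$. If
\[
Q\ge C\Big(\frac{\varrho^2r^2}{\sigma^4}\,\frac{\log(1/\eta)}{\eta^4}+\frac{\log(1/\delta)}{\eta^2}\Big),
\]
then with probability at least $1-\delta$, for all $z\in B(x,r)$,
\[
\frac1Q\sum_{i=1}^Q\mathbf 1\{\Pur(z;\omega_i)\in A\}\ \ge\ K\big(z,A\cap B(x,\varrho-r)\big)-\eta .
\]
\end{proposition}

Its proof relies on the following standard PAC-Bayes bound.

\begin{lemma}\label{lem:pac}
Let $\psi(v,\omega)\in[0,1]$ be measurable, let $\omega,\omega_1,\dots,\omega_Q$ be i.i.d., and set $\psi_\tau(z,\omega)=\E_\varXi\psi(z+\tau\varXi,\omega)$. If $Q\ge\eta^{-2}(r^2/\tau^2+\log(1/\delta))$, then with probability at least $1-\delta$,
\[
\frac1Q\sum_{i=1}^Q\psi_\tau(z,\omega_i)\ge\E_\omega\psi_\tau(z,\omega)-\eta\qquad\text{for all }\|z\|\le r.
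\]
\end{lemma}

\subsubsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:two}, the choice of $\varrho$, and two applications of Markov's inequality, the bound
\[
K\big(x,B(x,\varrho-r)^c\big)\le\gamma^2e^{-t^2}/16
\]
holds outside a set of $\pi$-measure at most $\varepsilon/2$. For $x$ satisfying it, \eqref{eq:shift} gives $K(z,B(x,\varrho-r)^c)\le\gamma/4$ for all $z\in B(x,r)$.

Suppose that $x$ is also counted by $\Acc_{\rm sec}(r,\gamma)$. Apply Proposition~\ref{prop} with $A=\{h=f(x)\}$, $\eta=\gamma/2$ and $\delta=\varepsilon/2$. Its condition on $Q$ holds because $\varrho^2r^2\le2t^4+128e^{t^2}\bar Rr^2/(\varepsilon\gamma^2)$. With probability at least $1-\varepsilon/2$, the correct label receives a fraction at least $\frac12+\frac\gamma4$ of the votes at every $z\in B(x,r)$. Integrating over $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
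We translate so that $x=0$. It suffices to prove the bound with $7\eta$ in place of $\eta$. Put $G=A\cap B(0,\varrho-r)$. We may assume that $\pi(G)>0$, so that the bank meets $G$ almost surely. Set
\[
a=\varrho+r,\qquad\beta=1+1/\eta,\qquad\tau^{-2}=512\,\beta^2a^2\log(1/\eta).
\]
For a seed $\omega$, let $I=\{n:\|W_n\|\le a\}$. For $v\in\R^d$ and $n\in I$, define
\[
\Gamma_n(v)=T_n\,e^{\|v+\xi-W_n\|^2/2},\qquad p_n(v)=\frac{\Gamma_n(v)^{-\beta}}{\sum_{l\in I}\Gamma_l(v)^{-\beta}} .
\]
The sum is finite almost surely because $\beta>1$. Let $\psi(v,\omega)$ be the indicator that $p_n(v)\ge\frac34$ for some $n$ with $W_n\in G$.

\emph{Step 1: comparison with the vote.} We claim that for almost every seed and all $\|z\|\le r$,
\begin{equation}\label{eq:step1}
\psi_\tau(z,\omega)\le\mathbf 1\{\Pur(z;\omega)\in A\}+\eta .
\end{equation}
Suppose that $\Pur(z;\omega)\notin A$. Every index with $W_n\in G$ is admissible in~\eqref{eq:pur}, and the selected index is a different element of $I$. Hence $p_n(z)\le\frac12$ whenever $W_n\in G$. If $\psi(z+\tau\varXi,\omega)=1$, then $p(z)$ and $p(z+\tau\varXi)$ are at total variation distance at least $\frac14$. By Pinsker's inequality, the divergence
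\[
\Delta=\KL\big(p(z)\,\|\,p(z+\tau\varXi)\big)=\log\sum_{n\in I}p_n(z)\,e^{\beta\tau\langle\varXi,W_n-\bar W\rangle},\qquad\bar W=\sum_{n\in I}p_n(z)W_n,
\]
is then at least $\frac18$. Take $q=16\log(1/\eta)\ge1$. Jensen's inequality and $\|W_n-\bar W\|\le2a$ give
\[
\E_\varXi e^{q\Delta}\le e^{2q^2\beta^2\tau^2a^2}=1/\eta .
\]
Thus $\PP_\varXi(\Delta\ge\frac18)\le e^{-q/8}/\eta=\eta$, which proves~\eqref{eq:step1}.

\emph{Step 2: the mean of $\psi_\tau$.} Let $\pi^a_y$ be $\pi_y$ conditioned on $B(0,a)$. Fix $v$ and $\xi$. By the mapping theorem~\cite{last}, the pairs $(W_n,\Gamma_n(v))$, $n\in I$, form a Poisson process with intensity proportional to $\pi^a_{v+\xi}(dw)\,ds$. In particular, the bank entry with the largest weight has law $\pi^a_{v+\xi}$. After rescaling and sorting, the $\Gamma_n(v)$ are the arrival times $S_1<S_2<\cdots$ of a unit-rate process. Therefore
\[
\E\big[1-\max_np_n(v)\big]\le\E\sum_{n\ge2}(S_1/S_n)^\beta=\E\int_{S_1}^\infty(S_1/s)^\beta\,ds=\frac1{\beta-1}=\eta .
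\]
Markov's inequality now yields $\E_\omega\psi(v,\omega)\ge\E_\xi\pi^a_{v+\xi}(G)-4\eta$.

For every $y$, Jensen's inequality gives
\[
\E_\varXi\KL(\pi^a_y\,\|\,\pi^a_{y+\tau\varXi})=\E_\varXi\log\int e^{\tau\langle\varXi,w\rangle}\pi^a_y(dw)\le\tau^2a^2/2 .
\]
The mean total variation distance between these two measures is thus at most $\tau a/2\le\eta$. Since $\pi_y^a(G)\ge\pi_y(G)$, we obtain
\begin{equation}\label{eq:step2}
\E_\omega\psi_\tau(z,\omega)\ge K(z,G)-5\eta .
\end{equation}

Finally, $r^2/\tau^2=O(\varrho^2r^2\eta^{-2}\log(1/\eta))$, so Lemma~\ref{lem:pac} applies. Combining it with~\eqref{eq:step1} and~\eqref{eq:step2} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pac}]
Put $U(v)=\E_\omega\psi(v,\omega)-Q^{-1}\sum_i\psi(v,\omega_i)$. Hoeffding's lemma gives $\E e^{4\eta QU(v)}\le e^{2\eta^2Q}$ for each $v$. Hence $\E_\varXi e^{4\eta QU(\tau\varXi)}\le e^{2\eta^2Q}/\delta$ with probability at least $1-\delta$. On this event, the Donsker--Varadhan inequality for $\mathcal N(z,\tau^2\mathbf I_d)$ relative to $\mathcal N(0,\tau^2\mathbf I_d)$ gives, for all $\|z\|\le r$,
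\[
4\eta Q\,\E_\varXi U(z+\tau\varXi)\le\frac{r^2}{2\tau^2}+2\eta^2Q+\log\frac1\delta\le4\eta^2Q.\qedhere
\]
\end{proof}

\subsection{Theorem: Optimality}\label{app:lower}

Let $\pi$ be uniform on $[0,\ell]^k\subset\R^k$, where $\ell$ is large. Then $\bar R\le k$. We work in $\R^k$ and extend $f$ and $h$ to $\R^d$ by orthogonal projection. Partition $\R^k$ into cubes of diameter one, and call their midpoints \emph{centers}. A \emph{$p$-random set} contains each center independently with probability $p$.

The attack removes informative queries in rounds. The following lemma describes one round.

\begin{lemma}\label{lem:round}
Let $L\ge1$, $p=e^{-L}$, $k\ge20L$, $b>0$ and $q\ge1$. The following holds for all $\ell\ge\ell_0(k,b,p)$. Let $\Omega\subset\R^k$ be Borel, and let $S(z)$ be a set of at most $q$ centers that depends measurably on $z\in\Omega$. Let $X\sim\pi$, a uniform unit vector $u$, and a $p$-random set $H$ be independent. Then, with probability at least $\pi(\Omega)-6p$, there is $z\in\Omega$ such that
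\[
\|z-X\|\le80\,\frac bk\,L^{3/2}\sqrt{\frac qk}
\qquad\text{and}\qquad
\Big|\big(S(z)\setminus H\big)\cap B\big(X-bu,\ b+2bL/k\big)\Big|\le\frac q{16}.
\]
\end{lemma}

\subsubsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eta>0$ be small in terms of $\varepsilon$. Put $J=\lfloor\log_{16}Q\rfloor+1$ and, for $1\le j\le J$,
\[
p_j=2^{-j}\eta,\qquad L_j=\log(1/p_j),\qquad b_j=2^jk/\eta,\qquad q_j=16^{1-j}Q .
\]
We have $k\ge Q/c$ and $\sqrt{Q/k}\le r\sqrt c$, and the series $\sum_j2^{-j}L_j^{3/2}$ converges. For $c$ small in terms of $\eta$, it follows that $k\ge20L_J$ and
\begin{equation}\label{eq:budget}
\sum_{j=1}^J80\,\frac{b_j}k\,L_j^{3/2}\sqrt{\frac{q_j}k}\ \le\ r\ \le\ 1 .
\end{equation}
Choose $\ell$ large enough for Lemma~\ref{lem:round} with each pair $(b_j,p_j)$. This choice does not depend on the defense.

\emph{Step 1: random labels and a random classifier.} A \emph{leaf} is a set $\bigcap_{j\le J}B(c_j,b_j)$, together with an arrival time, a fair random label, and independent $p_j$-random sets $H_j$. Its \emph{visible part} is obtained by removing the cubes whose centers lie in $\bigcup_jH_j$. Take a Poisson process of leaves with intensity
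\[
\frac{dc_1\cdots dc_J}{\prod_j\operatorname{vol}B(0,b_j)}\;ds,\qquad s>0 .
\]
The leaves that contain a given point arrive at rate one. Let $f(y)$ be the label of the earliest leaf that contains $y$. Let $h(y)$ be the label of the earliest leaf whose visible part contains $y$. Almost surely both are defined everywhere, because each cube is met at a finite rate and visibly covered at a positive rate.

\emph{Step 2: stochastic purification is robust.} Translating a ball of radius $b$ by a vector $v$ uncovers at most a fraction $\sqrt k\|v\|/b$ of its volume. Since $\sum_j1/b_j\le\eta/k$, the earliest leaf containing one of two points $x,x'$ contains both, except with probability $2\eta\|x-x'\|/\sqrt k$. A given cube is removed from it with probability at most $\eta$. Hence
\[
\PP\big(h(x')\ne f(x)\big)\le\eta+2\eta\|x-x'\|/\sqrt k .
\]
By~\eqref{eq:two}, the errors $\PP(h(X)\ne f(X))$ and $\PP(h(X')\ne f(X))$ have means at most $\eta$ and $4\eta$ over the leaves. Call a realization \emph{good} if both errors are at most $\sqrt\eta$. This has probability at least $1-5\sqrt\eta$. For a good realization, $K(x,\{h\ne f(x)\})\le1/(16e)$ outside a set of $\pi$-measure $16e\sqrt\eta$. By~\eqref{eq:shift},
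\[
\Acc_{\rm sec}(1,\tfrac14)\ge1-16e\sqrt\eta .
\]

\emph{Step 3: the adversary can hide one leaf.} Fix the seed and any classifier $h_0$. Let $X\sim\pi$, and draw a leaf whose points $c_j$ are independent and uniform in $B(X,b_j)$. We claim that, with probability at least $1-7\eta$, there is $z\in B(X,r)$ such that the defense, run on $z$ with $h_0$, never queries the visible part of this leaf.

Write $c_j=X-\beta_ju_j$ with $\beta_j\ge0$ and $\|u_j\|=1$. The vectors $u_j$ are uniform and independent of $X$. Let $\Omega_0=\R^k$, and let $S_0(z)$ be the set of centers of the cubes queried on input $z$. For $j=1,\dots,J$, condition on $(u_i,H_i)_{i<j}$ and apply Lemma~\ref{lem:round} to $(\Omega_{j-1},S_{j-1})$ with $q_j,b_j,p_j,u_j,H_j$. Let $\Omega_j$ be the set of $x$ for which its conclusion holds, let $\phi_j(x)\in\Omega_{j-1}$ be a corresponding point $z$, and put
\[
S_j(x)=\big(S_{j-1}(\phi_j(x))\setminus H_j\big)\cap B\big(x-b_ju_j,\ b_j+2b_jL_j/k\big).
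\]
By the Jankov--von Neumann selection theorem, these objects can be taken jointly Borel after discarding a null set. Inductively, $|S_j(x)|\le16^{-j}Q$. Thus $S_J$ is empty, and $\PP(X\in\Omega_J)\ge1-6\eta$. Moreover, $\PP(\beta_j<b_j(1-L_j/k))=(1-L_j/k)^k\le p_j$.

With probability at least $1-7\eta$, therefore, $X\in\Omega_J$ and $\beta_j\ge b_j(1-L_j/k)$ for all $j$. On this event set $x_J=X$, $x_{j-1}=\phi_j(x_j)$ and $z=x_0$. By~\eqref{eq:budget}, all $x_j$ lie in $B(X,r)$. Suppose that a query on input $z$ lies in the visible part, and let $y$ be the center of its cube. Then, for every $j$, we have $y\notin H_j$ and
\[
\|y-(x_j-b_ju_j)\|\le(b_j+1)+b_jL_j/k+r\le b_j+2b_jL_j/k .
\]
So $y\in S_j(x_j)$ for every $j$, which contradicts $S_J=\emptyset$. This proves the claim. The point $z$ does not depend on the label of the leaf.

\emph{Step 4: the defense fails.} We decompose according to the earliest leaf that contains $X$. By the Mecke formula~\cite{last}, the mean white-box accuracy equals $\int_0^\infty P(s)\,ds$, where $P(s)$ is defined as follows. Draw a background process, and add an independent leaf as in Step~3 with arrival time $s$. Then $P(s)$ is the probability that no background leaf before time $s$ contains $X$, and that the defense returns the label of the added leaf on all of $B(X,r)$.

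The first of these two events has probability $e^{-s}$. Apply Step~3 with the background classifier as $h_0$. The added leaf changes the classifier only on its visible part. When Step~3 succeeds, the defense therefore sees the same answers on input $z$ with and without this leaf. Its output at $z$ then equals the label of the leaf with probability $\frac12$. Consequently,
\[
\int_0^\infty P(s)\,ds\le\int_0^\infty\Big(\tfrac12e^{-s}+\min\{e^{-s},7\eta\}\Big)ds=\frac12+7\eta\Big(1+\log\frac1{7\eta}\Big).
\]
For some good realization, the accuracy averaged over the seed is at most this number divided by $1-5\sqrt\eta$. Taking $\eta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $\tau=20bLk^{-3/2}$. Draw $Z\sim\pi$, and let $\tilde X$ and $Z'$ be conditionally independent with law $\nu=\mathcal N(Z,\tau^2\mathbf I_k)$. Write $Z'-\tilde X=s\tilde u$ with $s\ge0$ and $\|\tilde u\|=1$. For large $\ell$, each of the pairs $(\tilde X,s\tilde u)$ and $(Z',s\tilde u)$ is within total variation distance $p$ of $\pi\otimes\mathcal N(0,2\tau^2\mathbf I_k)$. It therefore suffices to prove the conclusion for $(\tilde X,\tilde u)$ with probability at least $\pi(\Omega)-5p$.

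\emph{Few points of $S(Z')$ lie in the ball.} We first compute under the product law for $(Z',s\tilde u)$. The lower tail of the $\chi^2$ distribution gives $s\ge\tau\sqrt k=20bL/k$, except with probability $e^{-k/16}\le p$. Given $Z'$ and $s$, the point $\tilde X-b\tilde u=Z'-(b+s)\tilde u$ is uniform on a sphere of radius $b+s$. The part of this sphere inside any ball has area at most that of the boundary of the ball, by monotonicity of surface area for convex sets. Each point of $S(Z')$ thus lies in $B(\tilde X-b\tilde u,b+2bL/k)$ with probability at most
\[
\Big(\frac{1+2L/k}{1+20L/k}\Big)^{k-1}\le e^{-4L}\le\frac p{16}.
\]
Apply Markov's inequality and return to the true law. With probability at least $\pi(\Omega)-3p$, we have $Z'\in\Omega$, and at most $q/16$ points of $S(Z')$ lie in this ball.

\emph{An input near $\tilde X$ uses only $H\cup S(Z')$.} Condition on $Z$, and put $H'=H\cup S(Z')$ on the event $Z'\in\Omega$. The law of $H'$, restricted to this event, has density
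\[
M(H')=\int_\Omega p^{-|S(z)|}\,\mathbf 1\{S(z)\subset H'\}\,\nu(dz)
\]
with respect to the law of $H$. Hence $\PP(Z'\in\Omega,\ M(H')\le p)\le p$. When $M(H')>p$, the set $A=\{z\in\Omega:S(z)\subset H'\}$ satisfies $\nu(A)\ge p^{q+1}$.

Given $(Z,Z',H)$, the set $A$ is fixed and $\tilde X$ has law $\nu$. By~\eqref{eq:iso}, except with probability $p$,
\[
\operatorname{dist}(\tilde X,A)\le\tau\big(\sqrt{2(q+1)L}+\sqrt{2L}\big)<4\tau\sqrt{qL}.
\]
This is the stated distance. Every $z\in A$ satisfies $S(z)\setminus H\subset S(Z')$, which completes the proof.
\end{proof}

\subsection{Theorem: Efficient Derandomization}\label{app:fast}

The precise form of Theorem~\ref{thm:fast} is as follows.

\begin{theorem}[Efficient Derandomization (Formal)]\label{thm:formal}
Fix $\eta,\delta\in(0,\frac12)$ and $t\ge1$; all implied constants depend only on these numbers. For all $d$, $\sigma$ and $k\ge1$, the parameters of Algorithm~\ref{alg} can be chosen so that it makes $O(k^3\log^3(2dk))$ calls to $D$, returns $Q=O(k^2\log^2(2dk))$ samples, and has the following property.

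\textbf{Assumption:} The distribution $\pi$ and the point $x$ satisfy
\begin{equation}\label{eq:ass}
\PP_\varXi\Big(\int e^{\|w-x\|^2/(8\sigma^2)}\,\pi_{x+\sigma\varXi}(dw)\le e^k\Big)\ge\frac12 .
\end{equation}

Under this assumption, for every Borel set $A$, the following holds with probability at least $1-\delta$ over the published randomness. For all $z\in B(x,t\sigma)$, the fraction of returned samples that lie in $A$ is at least $K(z,A)-\eta$.
\end{theorem}

Taking $A=\{h=f(x)\}$ and $\eta<\gamma$ shows that the majority vote has mean white-box accuracy at least $\Acc_{\rm sec}(r,\gamma)-\delta$ for $r\le t\sigma$, less the $\pi$-measure of the points where~\eqref{eq:ass} fails.

The assumption is an exponential-moment version of~\eqref{eq:two}. We give two examples, with $\sigma=1$. If $\pi$ is log-concave, then $\pi_y$ is strongly log-concave, and concentration bounds the integral by $\sqrt2\exp(\frac14\int\|w-x\|^2d\pi_y)$. By~\eqref{eq:two}, the assumption then holds with $k=1+\bar R/\varepsilon$ outside a set of measure $\varepsilon$. If $\pi$ is uniform on $n\ge2$ arbitrary points and $x$ is one of them, the integral is at most $n\exp(\frac23\max_v\langle\varXi,v\rangle^2)$, where $v$ ranges over the unit vectors from $x$ to the other points. The assumption then holds with $k=O(\log n)$.

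The proof relies on two lemmas. We translate so that $x=0$, which does not affect the algorithm. Let $\kappa(z,\xi)=2k+6(\|z\|+\operatorname{dist}(\xi,\mathcal G))^2$, where $\mathcal G$ is the set of noise vectors for which the event in~\eqref{eq:ass} holds.

\begin{lemma}\label{lem:tilt}
For all $z,\xi\in\R^d$ and $0\le\tau\le\frac14$,
\[
\int\|w\|^2\,\pi_{z+\xi}(dw)\le16\,\kappa(z,\xi),\qquad
\E_\varXi\log\int e^{\tau\langle\varXi,w\rangle}\,\pi_{z+\xi}(dw)\le8\tau^2\kappa(z,\xi).
\]
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $F:\R^d\to\R$ be convex and differentiable. Suppose that $V\subset\R^d$ and $\nabla F(V)$ have diameters at most $\sqrt\kappa$, and that
\[
\E F(z+\tau\varXi)-F(z)\le\kappa\tau^2\qquad\text{for all }z\in V,\ 0\le\tau\le\tfrac14 .
\]
Then, for every $\lambda>0$, each subset of $V$ of diameter at most $\Delta$ can be partitioned into at most $e^{C\kappa/\lambda}$ sets whose images under $\nabla F$ have diameter at most $\lambda\Delta$. Here $C$ is an absolute constant.
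\end{lemma}

\subsubsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
It suffices to prove the bound with $7\eta$ in place of $\eta$. Define
\[
F(z)=\frac1m\sum_{i=1}^m\log\int e^{\langle z+\xi_i,w\rangle-\|w\|^2/2}\,\pi(dw),\qquad
\widehat K(z,\cdot)=\frac1m\sum_{i=1}^m\pi_{z+\xi_i}.
\]
Then $F$ is convex, $\nabla F=\bar D$, and $\nabla^2F$ is the average posterior covariance. The second term of~\eqref{eq:psi} equals $F(u)-F(z)-\langle\bar D(z),u-z\rangle$, which proves~\eqref{eq:opt}. Symmetrizing this identity and applying Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\TV\big(\widehat K(z,\cdot),\widehat K(z',\cdot)\big)^2\le\langle\bar D(z)-\bar D(z'),\,z-z'\rangle .
\end{equation}

\emph{Step 1: $O(k)$ noise vectors suffice.} By~\eqref{eq:iso}, there is a constant $s$ such that $\operatorname{dist}(\varXi,\mathcal G)\le s$ with probability at least $1-\eta$. Put
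\[
\psi(v,\xi)=\pi_{v+\xi}(A)\,\mathbf 1\{\operatorname{dist}(\xi,\mathcal G)\le s\}.
\]
The second quantity in Lemma~\ref{lem:tilt} equals $\E_\varXi\KL(\pi_{z+\xi}\,\|\,\pi_{z+\tau\varXi+\xi})$. Take $\tau^2=c/k$ with $c$ small. Pinsker's inequality then gives $|\psi_\tau(z,\xi)-\psi(z,\xi)|\le\eta$ for all $\|z\|\le t$ and all $\xi$. By Lemma~\ref{lem:pac}, we can choose $m=O(k)$ such that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:khat}
\widehat K(z,A)\ge K(z,A)-4\eta\qquad\text{for all }\|z\|\le t .
\end{equation}
By~\eqref{eq:iso} and a union bound, with probability at least $1-\delta/4$ we also have
\begin{equation}\label{eq:kappa}
\kappa(z,\xi_i)\le Ck+12\|z\|^2\qquad\text{for all }z\in\R^d,\ i\le m .
\end{equation}
We fix noise vectors that satisfy~\eqref{eq:khat} and~\eqref{eq:kappa}.

\emph{Step 2: the iteration preserves the output law.} Let $J\ge\log(2k)$, $\lambda\le1/J$ and $\zeta=2^{-J}/8$. The inner loop will guarantee
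\begin{equation}\label{eq:res}
\|\bar D(z_{j+1})+\lambda z_{j+1}-(1+\lambda)\bar D(z_j)\|\le\lambda\zeta .
\end{equation}
The inverse of $\bar D+\lambda\,\mathrm{Id}$ is $1/\lambda$-Lipschitz, so~\eqref{eq:res} implies $\|z_{j+1}-\Psi(z_j)\|\le\zeta$.

Put $e_j=\|z_j-\bar D(z_j)\|$. Comparing with $u=z_j$ in~\eqref{eq:psi} shows that $\|\Psi(z_j)-\bar D(z_j)\|\le e_j$. Together with~\eqref{eq:res}, this gives
\[
\|\bar D(z_{j+1})-\bar D(z_j)\|\le\lambda(e_j+2\zeta),\qquad e_{j+1}\le(1+\lambda)(e_j+2\zeta).
\]
Hence $e_j\le3(e_0+2)$. For $\|z_0\|\le t$, Lemma~\ref{lem:tilt} and~\eqref{eq:kappa} give $\|\bar D(z_0)\|=O(\sqrt k)$ and $e_0=O(\sqrt k)$. There is thus a constant $M\ge1$, independent of $\lambda$ and $J$, such that
\begin{equation}\label{eq:stay}
\|z_j\|\le M\sqrt k,\qquad\|\Psi(z_j)\|\le M\sqrt k,\qquad\|\bar D(z_j)-\bar D(z_0)\|\le M\lambda J\sqrt k ,
\end{equation}
as long as~\eqref{eq:res} has held in the preceding steps.

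On $B(0,3M\sqrt k)$, Lemma~\ref{lem:tilt} and~\eqref{eq:kappa} give $0\preceq\nabla^2F\preceq L\mathbf I_d$ with $L=O(k)$. Take $\alpha=1/(L+\lambda)$. The inner loop starts at $z_j$, and each of its steps multiplies the distance to $\Psi(z_j)$ by at most $1-\alpha\lambda$. In particular, it remains in this ball. It achieves~\eqref{eq:res} after
\[
N=O\Big(\frac k\lambda\log\frac k{\lambda\zeta}\Big)
\]
steps. By induction, \eqref{eq:res} and~\eqref{eq:stay} hold throughout.

Take $\lambda=c/(Jk)$ and $a=c/\sqrt{kd}$ with $c$ small. By~\eqref{eq:tv} and~\eqref{eq:stay}, the distance between $\widehat K(z_0,\cdot)$ and $\widehat K(z_J,\cdot)$ is at most $(2M^2c)^{1/2}\le\eta$. Rounding moves $z_J$ by at most $c/\sqrt k$, and by~\eqref{eq:tv} it changes the law by at most $c\sqrt{L/k}\le\eta$. Therefore, for all $\|z\|\le t$,
\begin{equation}\label{eq:star}
\widehat K(z^\star,A)\ge K(z,A)-6\eta .
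\end{equation}

\emph{Step 3: few grid points are reachable.} By Lemma~\ref{lem:tilt} and~\eqref{eq:kappa}, Lemma~\ref{lem:cover} applies to $F$ and $V=B(0,M\sqrt k)$ with $\kappa=O(k)$. Put $\Delta_j=2^{1-j}t$. Consider a set of reachable values of $z_j$ of diameter at most $\Delta_j$. It splits into $e^{O(k/\lambda)}$ pieces whose images under $\bar D$ have diameter at most $\lambda\Delta_j/8$. By~\eqref{eq:opt},
\[
\|\Psi(z)-\Psi(z')\|\le\frac2\lambda\,\|\bar D(z)-\bar D(z')\| .
\]
The values of $z_{j+1}$ that come from one piece thus have diameter at most $\Delta_j/4+2\zeta\le\Delta_{j+1}$. Starting from $B(0,t)$, we find that all reachable values of $z_J$ are covered by
\[
n=e^{O(Jk/\lambda)}=e^{O(k^2J^2)}
\]
sets of diameter at most $\Delta_J$. These sets do not depend on the grid.

Choose $J=O(\log(2dk))$ such that $\Delta_J\le a/d$. Each of the $n$ sets lies in a cube of side $a/d$, so it meets at most $(1+1/d)^d<3$ cells of the shifted grid in expectation. With probability at least $1-\delta/4$, at most $12n/\delta$ points $z^\star$ are reachable.

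\emph{Step 4: the vote.} Condition on the noise vectors and the grid. For a fixed $z^\star$, the returned samples are independent with law $\widehat K(z^\star,\cdot)$. Take $Q=\lceil\eta^{-2}\log(48n/\delta^2)\rceil=O(k^2J^2)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$, the fraction of samples in $A$ is at least $\widehat K(z^\star,A)-\eta$ for every reachable $z^\star$. With~\eqref{eq:star}, this proves the guarantee. Finally, $N=O(k^2J^2)$, so the number of calls to $D$ is $O(mJN)=O(k^3J^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $y\in\mathcal G$ and $u=z+\xi-y$, so that $\pi_{z+\xi}(dw)\propto e^{\langle u,w\rangle}\pi_y(dw)$. Since $\langle u,w\rangle\le\|w\|^2/16+4\|u\|^2$,
\[
\int e^{\|w\|^2/16+\langle u,w\rangle}\,\pi_y(dw)\le e^{k+4\|u\|^2}.
\]
Jensen's inequality gives $\int\|w\|^2d\pi_y\le8k$, and then
\[
\int e^{\langle u,w\rangle}\,\pi_y(dw)\ge e^{-\|u\|\sqrt{8k}}\ge e^{-k-2\|u\|^2}.
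\]
Dividing and taking the infimum over $y\in\mathcal G$, we obtain $\int e^{\|w\|^2/16}d\pi_{z+\xi}\le e^{\kappa(z,\xi)}$. The first claim follows by Jensen's inequality. So does the second, because its left-hand side is at most $\log\int e^{\tau^2\|w\|^2/2}d\pi_{z+\xi}$ and $8\tau^2\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We may assume that $0<\Delta\le\sqrt\kappa$. Let $S\subset V$ have diameter at most $\Delta$, and suppose that $\nabla F(S)$ has diameter at most $\theta\le\sqrt\kappa$. Fix $z_0\in S$. For every $z\in S$, convexity at $z$ and then at $z_0$ gives
\[
F(z_0+\tau\varXi)\ge F(z)+\langle\nabla F(z),z_0+\tau\varXi-z\rangle\ge F(z_0)-\theta\Delta+\tau\langle\nabla F(z),\varXi\rangle .
\]
Take the supremum over $z$ and then the expectation. With $\tau=\frac14\sqrt{\theta\Delta/\kappa}\le\frac14$, we obtain
\[
\E\sup_{z\in S}\langle\nabla F(z),\varXi\rangle\le\kappa\tau+\theta\Delta/\tau\le5\sqrt{\kappa\theta\Delta}.
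\]
By Sudakov's minoration, a maximal $\theta/4$-separated subset of $\nabla F(S)$ has at most $e^{C'\kappa\Delta/\theta}$ elements. Hence $S$ splits into that many sets whose images have diameter at most $\theta/2$.

Apply this splitting with $\theta=\sqrt\kappa,\sqrt\kappa/2,\dots$ as long as $\theta>\lambda\Delta$. The exponents form a geometric series with sum at most $2C'\kappa/\lambda$, which completes the proof.
\end{proof}

\end{document}
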